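# What Is Learned from Interactions: General-Sum Interactive Inverse Reinforcement Learning Can Follow Any Vector Field

Claude

*Autonomous unpublished manuscript*

## Abstract

In general-sum interactive inverse reinforcement learning (GSIIRL), a learner tunes its own reward, refits the expert's reward on the resulting interactions, and takes a hypergradient step. This paper asks what these steps optimize. We show that in general they optimize nothing, and we determine which dynamics they produce. With one expert feature and correctly specified rewards, the update uniformly approximates every continuous vector field, up to a time scale. With $n$ learner parameters, it approximates every smooth field together with its derivatives if and only if there are at least $n-1$ expert features. It can also cycle around the maximizer of a strongly concave objective, so the convergence guarantee stated for GSIIRL fails.

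## 1 Introduction

Interactive inverse reinforcement learning (IRL) lets a learner take part in the trajectories from which it infers an expert's reward. The paper *Learn from Interactions: General-Sum Interactive Inverse Reinforcement Learning*, cited below as [LfI], casts this task as a bi-level problem. The lower level fits the expert's reward by maximum likelihood. The upper level chooses a surrogate reward for the learner so as to maximize the learner's true return. The algorithm GSIIRL updates the surrogate with the usual implicit hypergradient.

The surrogate enters the lower level twice. It is a known term in the likelihood, and it generates the demonstrations. GSIIRL differentiates through the first role only, although it collects new demonstrations after every step. This raises a question: *what does the outer loop optimize, and which dynamics can it have?*

One might expect a mild answer. The lower level is strongly convex. Without regularization, a correctly specified lower level even returns the same parameter at every iteration. We show that the dynamics are nevertheless essentially unrestricted.

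**Contribution.** This paper makes four contributions. First, we identify the GSIIRL updates with $m$ expert features, up to scaling and closure, with the fields $\nabla F-\sum_{j\le m}\beta_j\nabla\mu_j$. Second, we find two sharp thresholds. One feature suffices to approximate every vector field on the $n$-dimensional parameter ball uniformly, and $n-1$ features are necessary and sufficient to approximate every field in $C^1$. The same thresholds hold for general stop-gradient updates. Third, we show that with one feature and a strongly concave objective, GSIIRL can imitate every scalar differential equation of order $n$. This yields a counterexample to Theorem 2 of [LfI]. Fourth, we show that special features are not needed: in almost every game with five actions per player, an open set of learner rewards produces an attracting cycle.

## 2 Related Work

**Interactive IRL.** Büning et al. (2022) study the cooperative case, and Wang & Klabjan (2018) study the competitive case. The general-sum update comes from [LfI] and also appears, as BISIRL, in Mao et al. (2026). Both papers state an $\mathcal O(1/\sqrt K)$ stationarity rate.

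**Decision-dependent data and stop-gradients.** It is known that ignoring the response of the data changes the gradient. See Perdomo et al. (2020) and Izzo et al. (2021) for performative prediction, Lu (2023) for bi-level problems, and Gauthier et al. (2026) for refitted reward models. Nota & Thomas (2020) and Goldstein et al. (2026) exhibit learning updates with nonzero curl. Piliouras & Yu (2022) prove chaos for a discrete-time performative system. These works exhibit particular failures, whereas we characterize all attainable fields.

**Universal learning dynamics.** The closest result is due to Andrade et al. (2021). They approximate any smooth flow by replicator dynamics, after embedding it in a simplex whose dimension depends on the target and the accuracy. Our dynamics need no embedding, and our lower level stays one-dimensional at every accuracy. We also determine exactly when derivatives can be matched.

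**Clebsch representations.** Fields $\nabla F-\sum_j\beta_j\nabla\mu_j$ are classical in fluid mechanics. Yoshida (2009) shows that $n-1$ pairs represent every field, and we reuse this fact. Graham & Henyey (2000) show that one pair can fail in three dimensions. Our uniform approximation uses oscillations in the manner of Nash (1954) and of extremum seeking (Dürr et al., 2013). Our lower bound adapts the Chern class obstruction to symplectic immersions (see Gromov, 1986).

## 3 Motivating Example

A robot and a human each decide whether to advance, so $a_l,a_e\in\{0,1\}$.

**Human model.** The human values total progress: $r_e=v^\circ(a_l+a_e)$.

**Robot model.** The robot's expert-independent reward is $r_{li}=a_l$. Its expert-dependent reward is $r_{ld}=a_e/2$, so it wishes the human well. Its surrogate for $r_{ld}$ is $u\,a_e$ with $u\in[-1,1]$.

**Robot learning.** Under the policy model of [LfI], the two actions are independent, with variances $\sigma_l,\sigma_e>0$. Without regularization, the inner loop recovers $v^\circ$ exactly. The robot's return has derivative $\sigma_e/2>0$ in $u$, so the best parameter is $u=1$. However, the GSIIRL direction, defined in (3) below, is

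$$\frac{\sigma_e}{2}-\sigma_e\,\frac{\sigma_l+\sigma_e/2}{\sigma_l+\sigma_e}=-\frac{\sigma_l\sigma_e}{2(\sigma_l+\sigma_e)}<0 .$$

The robot therefore moves to $u=-1$, the worst parameter, and learns a reward that opposes the human.

## 4 Model and Problem Statement

**Markov game model.** States and actions are finite, the horizon is $T$, and the discount factor is $\gamma$. We write $u$ and $v$ for the parameters $\theta_l$ and $\theta_e$ of [LfI]. The reward models are $u^\top\psi(s,a)$ and $v^\top\phi(s,a)$, with $\psi\in\mathbb R^n$, $\phi\in\mathbb R^m$ and $n,m\ge1$. Both parameters lie in closed unit balls, and $\Theta\subset\mathbb R^n$ denotes the learner's ball.

The expert's true reward is $r_e=v^{\circ\top}\phi$ with $\|v^\circ\|<1$. The learner's true reward is $R=r_{ld}+r_{li}$, where $r_{li}$ depends only on the learner's state and action. A game is *well specified* if also $r_{ld}=u^{\circ\top}\psi$ for some $u^\circ\in\Theta$.

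**Policy model.** As in equations (5)–(7) of [LfI], the joint policy $\pi^{u,v}$ is defined by $V_T=0$ and

$$Q_t=u^\top\psi+r_{li}+v^\top\phi+\gamma PV_{t+1},\qquad V_t=\ln\sum_a e^{Q_t},\qquad \pi_t=e^{Q_t-V_t}. \tag{1}$$

Let $V(u,v)=E[V_0(s^0)]$. By induction, $V$ is smooth and convex. Differentiating (1) shows that $\mu_l=\nabla_uV$ and $\mu_e=\nabla_vV$ are the expected discounted sums of $\psi$ and $\phi$. Define

$$H=\nabla^2_{vv}V,\qquad J=\nabla^2_{uv}V\in\mathbb R^{n\times m},\qquad f(u,v)=E^{\pi^{u,v}}\Big[\sum_{t<T}\gamma^tR(s^t,a^t)\Big].$$

A *one-step game* has one state and $T=1$. In such a game $H=\mathrm{Cov}(\phi)$, $J=\mathrm{Cov}(\psi,\phi)$, $\nabla_uf=\mathrm{Cov}(\psi,R)$ and $\nabla_vf=\mathrm{Cov}(\phi,R)$.

**Goal of this paper.** We describe the outer-loop direction, as a vector field on $\Theta$, in the most favorable case: demonstrations are unlimited, the inner loop is solved, and derivatives are exact.

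## 5 Algorithm

### 5.1 Inner loop

Let the demonstrations $D$ have feature averages $\hat\mu_l$ and $\hat\mu_e$. The gradients in Lemmas 1 and 3 of [LfI] are those of

$$L(u,v;D)=V(u,v)-u^\top\hat\mu_l-v^\top\hat\mu_e+\tfrac\lambda2\|v\|^2,\qquad\lambda\ge0 .$$

**Assumption 1.** *The matrix $H+\lambda I$ is positive definite everywhere.*

This is automatic when $\lambda>0$. With unlimited demonstrations, $\hat\mu_e$ equals $\mu(u)\triangleq\mu_e(u,v^\circ)$. The inner solution $v^*(u)$ then satisfies

$$\mu_e(u,v^*)+\lambda v^*=\mu(u). \tag{2}$$

The bi-level objective to be maximized is $F(u)\triangleq f(u,v^*(u))$.

### 5.2 Outer loop

GSIIRL computes the second derivatives of $L$ with $D$ held fixed. It therefore takes projected steps along an estimate of

$$g(u)\triangleq\nabla_uf-J\beta(u),\qquad \beta(u)\triangleq(H+\lambda I)^{-1}\nabla_vf, \tag{3}$$

with all derivatives evaluated at $(u,v^*(u))$.

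**Lemma 1.** *Under Assumption 1,*

$$g=\nabla F-\sum_{j=1}^m\beta_j\nabla\mu_j. \tag{4}$$

*If $R=\pm r_e$, then $g=\pm\lambda J(H+\lambda I)^{-1}v^\circ$.*

If the learner cannot influence the expert's features, as in classic IRL, then $g=\nabla F$. In fully cooperative and fully competitive games, the unregularized update is identically zero. The next section treats general-sum games.

## 6 Analytical Result

A field of the form (4), with arbitrary smooth functions $F,\beta_j,\mu_j$, is called a *Clebsch field with $m$ pairs*. The next lemma shows that this form is the only constraint on GSIIRL. Unless stated otherwise, $\lambda\ge0$ is arbitrary and fixed.

**Lemma 2.** *Let $F_0:\Theta\to\mathbb R$ and $\beta_0,\mu_0:\Theta\to\mathbb R^m$ be smooth. For every integer $r\ge0$ and every $\varepsilon>0$, there are a well-specified one-step game with $m$ expert features and a number $\delta>0$ such that*

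$$\|F/\delta-F_0\|_{C^r}<\varepsilon,\qquad \Big\|g/\delta-\Big(\nabla F_0-\sum_j\beta_{0,j}\nabla\mu_{0,j}\Big)\Big\|_{C^r}<\varepsilon .$$

The factor $\delta$ only rescales time and can be absorbed into the step size.

### 6.1 Universality

**Theorem 1.** *Let $X:\Theta\to\mathbb R^n$ and $F_0:\Theta\to\mathbb R$ be continuous, and let $\varepsilon>0$. There are a well-specified one-step game with a single expert feature and a number $\delta>0$ such that $\|g/\delta-X\|_{C^0}<\varepsilon$ and $\|F/\delta-F_0\|_{C^0}<\varepsilon$.*

Thus the objective and the motion of the algorithm can be prescribed independently. Matching derivatives requires more features.

**Theorem 2.** *Fix an integer $r\ge1$. The positive multiples of the fields $g$ of games with $m$ expert features are dense in $C^r(\Theta;\mathbb R^n)$ if and only if $m\ge n-1$. Well-specified one-step games suffice when $m\ge n-1$. When $m\le n-2$, a nonempty $C^1$-open set of fields is missed by games of every size and horizon.*

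The curl of (4) has rank at most $2m$, which only shows that $\lfloor n/2\rfloor$ features are needed. The sharp bound comes from a topological obstruction.

Both thresholds extend beyond IRL. A *stop-gradient field with $m$ frozen scalars* is a field $u\mapsto\nabla_uh(u,z)|_{z=\mu(u)}$, where $h$ is smooth and $\mu:\Theta\to\mathbb R^m$ is smooth. Repeated gradient descent in performative prediction has this form when the data respond through $m$ parameters.

**Corollary 2.1.** *Stop-gradient fields with one frozen scalar are dense in $C^0(\Theta;\mathbb R^n)$. For $r\ge1$, those with $m$ frozen scalars are dense in $C^r(\Theta;\mathbb R^n)$ if and only if $m\ge n-1$.*

### 6.2 Convergence

The objective built for Theorem 1 oscillates rapidly. We next show that strong concavity does not restore convergence. For $G:\mathbb R^n\to\mathbb R$, let

$$Y_G(y)=(y_2,\dots,y_n,G(y)).$$

This is the vector field of a general scalar differential equation of order $n$.

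**Theorem 3.** *Let $G$ be smooth and $\rho>0$. There are a symmetric negative definite matrix $M$ and an invertible matrix $W$, with $W\Theta\supset\{\|y\|\le\rho\}$, that have the following property. For every $r$ and $\varepsilon>0$, some well-specified one-step game with one expert feature and some $\delta>0$ satisfy*

$$\|F/\delta-\tfrac12u^\top Mu\|_{C^r}<\varepsilon,\qquad \|g/\delta-W^{-1}Y_G(Wu)\|_{C^r}<\varepsilon .$$

Hyperbolic invariant sets persist under $C^1$-small perturbations. Every hyperbolic cycle or horseshoe of a scalar equation therefore occurs in GSIIRL with a strongly concave objective.

The failure survives noise. Consider the iterates $u_{k+1}=\Pi_\Theta(u_k+\alpha\hat g_k)$, where $\alpha=\alpha_0/\sqrt K$ and $\alpha_0>0$ is any constant. Let $\mathcal F_k$ denote the history before $\hat g_k$ is drawn.

**Corollary 3.1.** *There are a well-specified game with $n=2$ and $m=1$, a nonempty open set $\Omega\subset\Theta$, and $b_0>0$ with the following properties. The objective $F$ is strongly concave and has an interior maximizer. Suppose that $\|\hat g_k\|\le b_1$ for all $k$ and that $\|E[\hat g_k\mid\mathcal F_k]-g(u_k)\|\le b_0$ for all $k\ge k_0$, where $b_1$ and $k_0$ do not depend on $K$. Then, for every $u_0\in\Omega$,*

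$$\liminf_{K\to\infty}\frac1K\sum_{k<K}E\big[\min\{\|\nabla F(u_k)\|^2,\|g(u_k)\|^2\}\big]>0 .$$

The simultaneous perturbation estimates of [LfI] meet these hypotheses when the perturbations have entries $\pm1$, model expectations are exact, and the inner solution is accurate enough. Indeed, for $m=1$ the estimates of derivatives in $v$ are central differences, and the estimate of $\nabla_uf$ is bounded with vanishing bias.

The conclusion of Theorem 2 in [LfI] thus fails, whether its hypergradient is read as $\nabla F$ or as $g$. Its proof uses the implicit formula of Ghadimi & Wang (2018), which requires the mixed derivative of $L$ to include the dependence of $D$ on $u$.

### 6.3 Typical games

The games above have designed features. Locally, almost any features will do if the learner's true reward may vary freely.

**Theorem 4.** *Let $\lambda=0$ and let $\ell\ge1$ be an integer. Consider one-step games with fixed $r_{li}$ and $v^\circ$ and with at least*

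$$\binom{n+\ell+1}{n}+m\binom{n+\ell}{n}$$

*joint actions. For Lebesgue-almost every $(\psi,\phi)$, there are a symmetric negative definite $M$ and an invertible $W$ with the following property. For every polynomial $G$ of degree at most $\ell$, there are true rewards $R_t$, $t>0$, whose objectives and update fields satisfy*

$$F_t(tz)\to\tfrac12z^\top Mz,\qquad t\,g_t(tz)\to W^{-1}Y_G(Wz)\qquad(t\to0),$$

*with all derivatives, uniformly on compact sets of $z$.*

**Corollary 4.1.** *Let $n=2$, $m=1$ and $\lambda=0$. For almost every choice of features in a one-step game with five actions per player, there is a nonempty open set of rewards $r_{ld}$ for which $g$ has an attracting periodic orbit around a strict local maximizer of $F$.*

## 7 Conclusion

The outer loop of GSIIRL follows a Clebsch field, and every Clebsch field occurs up to scaling and approximation. One expert feature gives uniform universality, and $n-1$ features are necessary and sufficient for smooth universality. Identity (4) also gives the repair: adding $\sum_j\beta_j\nabla\mu_j$ restores the gradient. When $\lambda=0$, this amounts to deleting the inverse-Hessian term from (3).

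# A Appendix

## A.1 Notation

A function on $\Theta$ is smooth if it extends smoothly to a neighborhood of $\Theta$. The norms $C^r$ are taken over $\Theta$, and $D\mu$ is the Jacobian of $\mu$. We identify a field $X$ with the one-form $\sum_iX_i\,du_i$, so (4) reads $g=dF-\sum_j\beta_j\,d\mu_j$. The function $\tanh$ acts on vectors coordinatewise.

## A.2 Proof of Lemma 1

The convex function $L_0(v)=V(u,v)-v^\top\mu(u)$ has zero gradient at $v^\circ$, so $v^\circ$ minimizes it. If $\lambda=0$, Assumption 1 gives $v^*=v^\circ$. If $\lambda>0$, the unique unconstrained minimizer $v^*$ of $L$ satisfies

$$L_0(v^*)+\tfrac\lambda2\|v^*\|^2\le L_0(v^\circ)+\tfrac\lambda2\|v^\circ\|^2\le L_0(v^*)+\tfrac\lambda2\|v^\circ\|^2 .$$

In both cases $\|v^*\|<1$. The constraint is therefore inactive and (2) holds. The implicit function theorem shows that $v^*$ is smooth.

Differentiating (2) gives $(H+\lambda I)Dv^*=D\mu-J^\top$. Hence

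$$\nabla F=\nabla_uf+(Dv^*)^\top\nabla_vf=\nabla_uf+(D\mu^\top-J)\beta=g+D\mu^\top\beta .$$

If $R=\pm r_e$, then $f=\pm v^{\circ\top}\mu_e$. Thus $\nabla_uf=\pm Jv^\circ$ and $\nabla_vf=\pm Hv^\circ$, and substitution in (3) gives the second claim. □

## A.3 Proof of Lemma 2

Fix any nonzero $u^\circ\in\Theta$ and any $v^\circ$ with $\|v^\circ\|<1$.

**Reduction to polynomials.** Let $x_i=1/(1+e^{-(u_i-u_i^\circ)})$. The map $u\mapsto x$ is a diffeomorphism onto $(0,1)^n$. By polynomial approximation in $C^{r+1}$, we may assume that $F_0,\beta_0,\mu_0$ are polynomials in $x$ of degree at most $N$.

**The game.** The learner's action is $a\in\{0,1\}^{n\times N}$, and $c(a)\in\mathbb R^n$ is its vector of row sums. Under the weights $e^{(u-u^\circ)^\top c(a)}$, the entries $a_{ij}$ are independent with means $x_i$. In the polynomials $F_0,\beta_0,\mu_0$, replace each power $x_i^j$ by $a_{i1}\cdots a_{ij}$. This gives functions $\hat F(a),\hat\beta(a),\hat\mu(a)$ whose means are $F_0(u),\beta_0(u),\mu_0(u)$.

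The expert's action is $b\in\{-1,1\}^m$. Let $\bar v$ be the unique solution of $\tanh\bar v+\lambda\bar v=\tanh v^\circ$, and put $s_j=1-\tanh^2\bar v_j$. For $\eta,\delta>0$, define

$$q(a,b)=\frac1\eta\sum_j\frac{s_j+\lambda}{s_j}\,\hat\beta_j(a)\,(b_j-\tanh\bar v_j),$$

$$\phi=b+\eta\hat\mu(a),\qquad \psi=c(a)+\delta\,q(a,b)\frac{u^\circ}{\|u^\circ\|^2},\qquad r_{li}=\delta\hat F(a)-u^{\circ\top}c(a).$$

Set $r_{ld}=u^{\circ\top}\psi$. The game is well specified, and $R=\delta(\hat F+q)$. The policy has full support and $b$ varies freely for fixed $a$, so $H$ is positive definite.

**The limit $\delta\to0$.** Fix $\eta$. The policy, the inner solution $v^*$, and the function $\tilde f=E[\hat F+q]=f/\delta$ all extend smoothly to $\delta=0$. Hence $F/\delta$ and $g/\delta$ converge in $C^r$ to the objective $\tilde F$ and the field $\tilde g$ computed from $\tilde f$ at $\delta=0$.

At $\delta=0$, the actions $a$ and $b$ are independent and $E[b]=\tanh v$. Let $\bar F(u,y)$, $\bar\beta(u,y)$ and $\bar\mu(u,y)$ be the means of $\hat F,\hat\beta,\hat\mu$ under the weights $e^{(u-u^\circ)^\top c(a)+y^\top\hat\mu(a)}$. These functions are smooth and do not depend on $\eta$. At $y=0$ they equal $F_0,\beta_0,\mu_0$. We have

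$$\mu_e=\tanh v+\eta\bar\mu(u,\eta v),$$

$$\tilde f=\bar F(u,\eta v)+\frac1\eta\sum_j\frac{s_j+\lambda}{s_j}\,\bar\beta_j(u,\eta v)\,(\tanh v_j-\tanh\bar v_j).$$

**The limit $\eta\to0$.** Equation (2) becomes

$$\tanh v^*+\lambda v^*-\tanh v^\circ=\eta\,[\bar\mu(u,\eta v^\circ)-\bar\mu(u,\eta v^*)].$$

The right side is $\eta^2$ times a smooth function of $(u,v^*,\eta)$. The implicit function theorem gives $v^*=\bar v+O(\eta^2)$. Here and below, errors are measured in $C^r$.

Differentiating the formulas for $\mu_e$ and $\tilde f$ and then setting $v=v^*$ gives

$$\tilde F=F_0+O(\eta),\qquad \nabla_u\tilde f=\nabla F_0+O(\eta),\qquad \eta\,\partial_{v_j}\tilde f=(s_j+\lambda)\beta_{0,j}+O(\eta),$$

$$H=\mathrm{diag}(s_j)+O(\eta^2),\qquad J/\eta=D\mu_0^\top+O(\eta).$$

By (3), $\tilde g=\nabla F_0-D\mu_0^\top\beta_0+O(\eta)$. It remains to choose $\eta$ small and then $\delta$ small. □

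## A.4 Proof of Theorem 1

We first merge two Clebsch pairs into one. Let $p_1,q_1,p_2,q_2$ be smooth, let $t>0$, and put $\vartheta=q_1/t^2$. Define

$$q=q_2+t\sin\vartheta,\qquad p=p_2+2tp_1\cos\vartheta,\qquad \Gamma=tp_2\sin\vartheta+\tfrac{t^2}{2}p_1\sin2\vartheta .$$

Using $2\cos^2\vartheta=1+\cos2\vartheta$, we obtain

$$p\,dq=p_2\,dq_2+t^{-1}p_2\cos\vartheta\,dq_1+2tp_1\cos\vartheta\,dq_2+p_1(1+\cos2\vartheta)\,dq_1,$$

$$d\Gamma=t^{-1}p_2\cos\vartheta\,dq_1+p_1\cos2\vartheta\,dq_1+t\sin\vartheta\,dp_2+\tfrac{t^2}2\sin2\vartheta\,dp_1 .$$

Subtracting these shows that, uniformly on $\Theta$,

$$p_1\,dq_1+p_2\,dq_2=p\,dq-d\Gamma+O(t),\qquad \Gamma=O(t). \tag{5}$$

By uniform approximation, we may assume that $X$ and $F_0$ are smooth. Write

$$X=dF_0-\sum_{i=1}^n(\partial_iF_0-X_i)\,du_i .$$

Apply (5) a total of $n-1$ times, choosing each $t$ after the preceding functions have been fixed. This produces smooth scalar functions $F_1,\beta_1,\mu_1$ with

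$$\|F_1-F_0\|_{C^0}<\varepsilon/2,\qquad\|dF_1-\beta_1\,d\mu_1-X\|_{C^0}<\varepsilon/2 .$$

Lemma 2 with $m=1$ and accuracy $\varepsilon/2$ completes the proof. □

## A.5 Proof of Theorem 2

**Sufficiency.** Polynomial fields are dense in $C^r$. For a polynomial field $X$, let

$$F_0(u)=\int_0^{u_n}X_n(u_1,\dots,u_{n-1},t)\,dt .$$

Then $X=dF_0-\sum_{j<n}(\partial_jF_0-X_j)\,du_j$. Add zero pairs if $m>n-1$, and apply Lemma 2.

**Necessity.** We may assume $n\ge3$. By Lemma 1, it suffices to find a smooth one-form $X$ such that every Clebsch field sufficiently $C^1$-close to $X$ has at least $n-1$ pairs. We use the following consequence of holonomic approximation.

**Fact** (Eliashberg & Mishachev, 2002, Section 4.7). *Let $\Sigma\subset\mathbb R^n$ be a compact submanifold of positive codimension, let $\sigma$ be a smooth two-form on $\mathbb R^n$, and let $\varepsilon>0$. There are a diffeomorphism $h$ of $\mathbb R^n$ that moves each point by less than $\varepsilon$, and a smooth one-form $X$ near $h(\Sigma)$, such that $\|dX-\sigma\|<\varepsilon$ there.*

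*Step 1: a bundle.* Put $k=\lfloor(n-1)/2\rfloor$ and $q=\lfloor n/2\rfloor$, so that $k+q=n-1$. The manifold $\Sigma=(S^2)^k$ embeds as a hypersurface in $\mathbb R^{2k+1}$. Indeed, if a closed hypersurface $\Sigma'\subset\mathbb R^j$ lies in $\{x_j>0\}$, then $(x,w)\mapsto(x_1,\dots,x_{j-1},x_jw)$ embeds $\Sigma'\times S^2$ in $\mathbb R^{j+2}$. Scale $\Sigma\subset\mathbb R^{2k+1}\subseteq\mathbb R^n$ into the interior of $\Theta$.

If $n$ is odd, let $E=T\Sigma$. If $n$ is even, let $E$ be the sum of $T\Sigma$ and the normal plane bundle. That plane bundle is trivial, because $\Sigma$ is an orientable hypersurface of $\mathbb R^{n-1}$. In both cases, $E\subset\Sigma\times\mathbb R^n$ has rank $2q$.

The area forms of the plane summands make $E$ a symplectic vector bundle. Its total Chern class is

$$c(E)=\prod_{i=1}^k(1+2x_i)\in H^*(\Sigma;\mathbb Z)=\mathbb Z[x_1,\dots,x_k]/(x_1^2,\dots,x_k^2).$$

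*Step 2: the target field.* Extend the symplectic form of $E$ by zero on $E^\perp$, and then extend its coefficients to a smooth two-form $\sigma$ on $\mathbb R^n$. On $\Sigma$ it has rank $2q$, the largest possible rank. By compactness, there is $\varepsilon_0>0$ such that every skew form within $2\varepsilon_0$ of some $\sigma(x)$, $x\in\Sigma$, also has rank $2q$.

The Fact and the continuity of $\sigma$ give a map $h:\Sigma\to\operatorname{int}\Theta$ and a one-form $X$ with

$$\|dX(h(x))-\sigma(x)\|<\varepsilon_0\qquad(x\in\Sigma).$$

Extend $X$ to $\mathbb R^n$ with a cutoff.

*Step 3: the obstruction.* Suppose that $g=dF-\sum_{j\le m}\beta_j\,d\mu_j$ and $\|dg-dX\|_{C^0}<\varepsilon_0$. Then the forms

$$(1-\tau)\sigma(x)+\tau\,dg(h(x)),\qquad(x,\tau)\in\Sigma\times[0,1],$$

all have rank $2q$. The orthogonal complements of their kernels form a symplectic vector bundle over $\Sigma\times[0,1]$. Its restriction $E_1$ to $\tau=1$ is therefore isomorphic to $E$.

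The form $dg=\sum_jd\mu_j\wedge d\beta_j$ is the pullback of the standard symplectic form under $\Psi=(\mu,\beta):\Theta\to\mathbb R^{2m}$. Thus the maps $D\Psi(h(x))$ embed $E_1$ symplectically in the trivial bundle $\Sigma\times\mathbb R^{2m}$.

Let $E'$ be the symplectic complement of the image. It has complex rank $m-q$. The Whitney formula gives

$$c(E')=c(E)^{-1}=\prod_i(1-2x_i),\qquad\text{so}\qquad c_k(E')=(-2)^kx_1\cdots x_k\ne0 .$$

Chern classes vanish above the rank. Hence $m-q\ge k$, that is, $m\ge n-1$. □

### A.5.1 Proof of Corollary 2.1

By the chain rule, a stop-gradient field is the Clebsch field with $F(u)=h(u,\mu(u))$ and $\beta(u)=\nabla_zh(u,\mu(u))$. Conversely, the choice $h(u,z)=F(u)+\beta(u)^\top(z-\mu(u))$ produces any given Clebsch field. The two classes coincide, and Sections A.4 and A.5 prove the claims for Clebsch fields. □

## A.6 Proof of Theorem 3

We use the controller form of linear control theory (Brunovský, 1970).

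**Lemma 3.** *For every nonzero $w\in\mathbb R^n$, there are a symmetric negative definite $M$, an invertible $W$, and a vector $c$ such that, for every $G$,*

$$Mz-\beta_G(z)\,w=W^{-1}Y_G(Wz),\qquad\text{where }\ \beta_G(z)=c^\top M^nz-G(Wz).$$

*Proof.* Choose $M$ with distinct negative eigenvalues and with orthonormal eigenvectors, none of which is orthogonal to $w$. By the Vandermonde determinant, $w,Mw,\dots,M^{n-1}w$ is a basis. Choose $c$ with $c^\top M^iw=0$ for $0\le i<n-1$ and $c^\top M^{n-1}w=1$.

Let $W$ have rows $c^\top M^{i-1}$ for $1\le i\le n$. The matrix $W[w,\dots,M^{n-1}w]$ has ones on its antidiagonal and zeros above it, so $W$ is invertible. For $i<n$, the $i$th entry of $W(Mz-\beta_Gw)$ is $c^\top M^iz=(Wz)_{i+1}$. The last entry is $c^\top M^nz-\beta_G=G(Wz)$. □

Replacing $w$ by $tw$ keeps $M$ and replaces $W$ by $W/t$. We may therefore assume $W\Theta\supset\{\|y\|\le\rho\}$. Theorem 3 now follows from Lemma 2 with $F_0=\frac12u^\top Mu$, $\mu_0=w^\top u$ and $\beta_0=\beta_G$. □

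### A.6.1 Proof of Corollary 3.1

Apply Theorem 3 with $\rho=2$, $r=2$ and

$$G(y)=-y_1+y_2(1-\|y\|^2). \tag{6}$$

Write $y=Wu$ and define

$$\mathcal N=\{u:|\,\|y\|^2-1|\le\tfrac12\}\subset\operatorname{int}\Theta,\qquad U=(\|y\|^2-1)^2e^{2y_1y_2}.$$

On $\mathcal N$, the derivative of $U$ along $Y_G$ is

$$U\,[-2\|y\|^2+2y_1y_2(1-\|y\|^2)]\le-\tfrac34U .$$

On $\partial\mathcal N$, we have $U\ge\frac14e^{-3/2}>0.05$. Both $Mu$ and $Y_G(Wu)$ vanish only at the origin, which lies outside $\mathcal N$. For small $\varepsilon$, it follows that:

- $F$ is strongly concave and has an interior maximizer;
- $\nabla F$ and $g$ do not vanish on $\mathcal N$;
- for some $\kappa>0$, we have $\nabla U^\top g\le-3\kappa$ on $\mathcal S=\{u\in\mathcal N:U\ge0.01\}$.

Let $b_0=\kappa/\max_\Theta\|\nabla U\|$ and $\Omega=\{u\in\mathcal N:U<0.01\}$. We use a drift argument in the style of Hajek (1982).

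Take $K$ large, so that $\alpha$ is small. Every step has length at most $\alpha b_1$. Hence the projection is inactive on $\mathcal N$, and $U(u_k)\le0.02$ for $k\le k_0$. Moreover, the iterates cannot leave $\mathcal N$ without first reaching $U\ge0.04$ inside it.

Suppose this first happens at time $j\le K$. Let $i\in[k_0,j)$ be the last earlier time with $U(u_i)\le0.02$. Since the steps are small, $u_i,\dots,u_{j-1}\in\mathcal S$. The variables

$$\xi_k=\nabla U(u_k)^\top(\hat g_k-E[\hat g_k\mid\mathcal F_k])$$

are martingale differences, bounded by a constant $b_2$. For $i\le k<j$, Taylor's theorem gives

$$U(u_{k+1})-U(u_k)\le\alpha(\xi_k-2\kappa)+O(\alpha^2)\le\alpha(\xi_k-\kappa).$$

Summing yields $\sum_{k=i}^{j-1}\xi_k\ge0.02/\alpha+\kappa(j-i)$. For a fixed pair $i<j$, Azuma's inequality and $(x+y)^2\ge4xy$ bound the probability of this inequality by $\exp(-0.04\kappa/(\alpha b_2^2))$.

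There are at most $K^2$ pairs, and $\alpha=\alpha_0/\sqrt K$. With probability tending to one, all iterates therefore stay in $\mathcal N$. On this compact set, $\|\nabla F\|$ and $\|g\|$ are bounded away from zero. □

## A.7 Proof of Theorem 4

The proof prescribes Taylor polynomials and then rescales, as in the realization method of Poláčik (1991). A *$j$-jet* means a Taylor polynomial of degree $j$ at $u=0$. Since $\lambda=0$, we have $v^*=v^\circ$. Varying $r_{ld}$ makes $R$ arbitrary and does not change the policy.

**Step 1: arbitrary jets.** Let $\omega_a=\exp(r_{li}(a)+v^{\circ\top}\phi(a))$ and $Z(u)=\sum_a\omega_ae^{u^\top\psi(a)}$. Since $H\beta=\mathrm{Cov}(\phi,R)$,

$$ZF=\sum_a\omega_aR(a)e^{u^\top\psi(a)},\qquad Z(H\beta+\mu F)=\sum_a\omega_aR(a)\phi(a)e^{u^\top\psi(a)}. \tag{7}$$

The $(\ell+1)$-jet of the first sum and the $\ell$-jet of the second are linear in $(\omega_aR(a))_a$. Up to nonzero row factors, the matrix of this linear map evaluates the monomials

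$$\psi^\nu\quad(|\nu|\le\ell+1),\qquad \phi_j\psi^\nu\quad(|\nu|\le\ell,\ 1\le j\le m)$$

at the points $(\psi(a),\phi(a))$.

These monomials are linearly independent functions, and their number is the bound in the theorem. Some choice of points thus gives full row rank. A maximal minor is then a nonzero polynomial in the features, so full row rank holds almost everywhere.

For such features, $1,\phi_1,\dots,\phi_m$ are linearly independent, so $H$ is invertible. The functions $Z$, $H$ and $\mu$ do not depend on $R$. By (7), the linear map from $R$ to the $(\ell+1)$-jet of $F$ and the $\ell$-jet of $\beta$ is onto. Fix a linear right inverse of this map.

The vector $w=\nabla\mu_1(0)=\mathrm{Cov}(\psi,\phi_1)$ is real analytic in the features. It is nonzero when $\psi_1=\phi_1$ is nonconstant, so it is nonzero almost everywhere. Apply Lemma 3 to $w$, and note that $\beta_G$ has degree at most $\ell$.

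**Step 2: rescaling.** Let $F_0(z)=\frac12z^\top Mz$ and $\beta_0=(\beta_G,0,\dots,0)$. Use the right inverse to choose $R_t$ so that $F_t$ and $\beta_t$ have the jets of $F_0(u/t)$ and $t^{-1}\beta_0(u/t)$. Then $\|R_t\|=O(t^{-\ell-1})$. By linearity in $R$, every fixed derivative of $F_t$ and $\beta_t$ is $O(t^{-\ell-1})$ on $\Theta$.

The function $F_t(tz)-F_0(z)$ has zero $(\ell+1)$-jet, and its derivatives of each order $j\ge\ell+2$ are $O(t^{j-\ell-1})$. The function $t\beta_t(tz)-\beta_0(z)$ has zero $\ell$-jet, and its derivatives of each order $j\ge\ell+1$ are $O(t^{j-\ell})$. By Taylor's theorem, both functions are $O(t)$ on compact sets, together with every derivative. Lemma 1 now gives

$$t\,g_t(tz)=\nabla_z[F_t(tz)]-D\mu(tz)^\top t\beta_t(tz)\ \longrightarrow\ Mz-\beta_G(z)w=W^{-1}Y_G(Wz).\qquad\square$$

### A.7.1 Proof of Corollary 4.1

Take $G$ from (6), so that $\ell=3$. The required number of joint actions is $\binom62+\binom52=25$.

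The unit circle is a periodic orbit of $Y_G$ with period $2\pi$. On it the divergence is $-2y_2^2$, whose integral over one period is $-2\pi$. The orbit is therefore hyperbolic and attracting, and it surrounds the nondegenerate maximizer of $F_0$.

Both properties persist under $C^1$-small changes of the field and $C^2$-small changes of the objective. They hold for $R_t$ with $t$ small, and hence for all $R$ near that $R_t$. □

## A.8 Limitation

The results concern linear reward models, the joint soft policy used in the proofs of [LfI], and the true-return objective in its equation (2). They do not address other equilibrium solvers or the reported experiments. For $m\ge2$, the perturbation estimate of the Hessian in [LfI] has rank at most one, so we analyze the exact direction that the algorithm is meant to estimate. The games in Theorems 1–3 grow with the accuracy. Theorem 4 uses games of fixed size, but it is local and does not require $r_{ld}$ to lie in the learner's model class.
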